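# Near-Optimal Model Sharing for Multi-label Boosting with Binary Base Learners

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-shared boosting aims to predict many labels from a few common base models. Known guarantees for finding such models rely on a joint search of the base class, which an ordinary binary learner does not provide. In this paper, we determine how much sharing can be obtained from a binary learner alone. Suppose that $k$ unknown models from a class of size $M$ support $L$ labels with margin $\gamma$. We give an algorithm that reaches Hamming loss $\varepsilon$ after training $O(R\gamma^{-2}\ln(1/\varepsilon))$ base models in expectation, where

$$R=\min\Big\{L,\;k\ln M,\;\frac{k}{\varepsilon\gamma^2}\Big\}.$$

This cost is linear in $k$, however many labels there are. The guarantee extends to a fractional count $k$, for which we prove a nearly matching lower bound: no algorithm with $Q$ calls to the learner can reduce the ensemble size by more than a factor $O(\ln Q)$, even with an exact learner and arbitrary combination rules. Our algorithm trains on mixtures of labels, and this is necessary for linear ensembles. For every $s$, training on single labels can require $\Omega(k^s)$ models at fixed margin and loss, however the examples are reweighted.

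**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Multi-label classification, boosting, model sharing, oracle complexity

## 1. INTRODUCTION

A multi-label classifier decides which of $L$ labels apply to an example. In image annotation and text categorization $L$ can be very large, and a separate ensemble for each label is expensive to train and to evaluate. If every label has margin $\gamma$ over the base class, separate boosting uses $O(L\gamma^{-2}\ln(1/\varepsilon))$ base models to reach loss $\varepsilon$.

Yan, Tešić and Smith [20] proposed to avoid this cost by sharing. Their algorithm, MSSBoost, trains each base model on one label with an arbitrary binary learner, and then lets every label use it. Their experiments suggest that a few models can support a whole label space. Their convergence bound, however, grows with $L$ and shows no benefit from sharing. Later algorithms [1, 16] provably find small shared ensembles, but they maximize a joint score over the base class in every round. This is feasible for decision stumps, but it is not available when the base class can be accessed only through a binary learner.

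The difficulty is that the best model for one label need not help any other label. To illustrate, consider $L$ mutually exclusive classes. Let the base class contain the $L$ class indicators and the $O(\ln L)$ bits of an error-correcting code for the classes (a similar example appears in [16]). The code bits support all the labels. Yet a learner trained on one label can always return that label's indicator, and $L-1$ indicators are needed to tell the classes apart.

In this paper, we ask whether a binary learner can find a small shared ensemble whenever one exists, and at what price. We obtain three results.

1. Training on single labels does not suffice. With linear combination, no such method has a guarantee of the form $C(\gamma,\varepsilon)k^{O(1)}$, where $k$ is the number of models that support the labels (Theorem 1).
2. Training on mixtures of labels does suffice. Our algorithm, projected-label boosting (PLBoost), costs as much as separately boosting
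$$R=\min\{L,\ k\ln M,\ k/(\varepsilon\gamma^2)\}\tag{1}$$
labels, where $M$ is the size of the base class (Theorem 2).
3. All three terms of (1) are needed. For a fractional count of shared models, PLBoost is optimal up to the logarithm of the number of calls, and in two regimes up to a constant (Theorem 3 and Corollary 1).

Section 2 fixes the notation. Section 3 treats single-label training. Section 4 presents and analyzes PLBoost, and Section 5 proves the lower bound. Section 6 discusses earlier work and Section 7 concludes.

## 2. PRELIMINARIES

The training set consists of examples $x_1,\dots,x_N$ with labels $y_{il}\in\{-1,+1\}$, $l\in[L]$. The base class $\mathcal H$ is a set of functions with $|h|\le1$ that is closed under negation. We identify each function with its vector of training values, and we assume $|\mathcal H|\le M$ with $M\ge2$. For a binary class of VC dimension $d$, one can take $\ln M=O(d\ln N)$.

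The *Hamming loss* of decision functions $F_1,\dots,F_L$ is the fraction of pairs $(i,l)$ with $y_{il}F_l(x_i)\le0$. The target loss is $\varepsilon\in(0,1/2]$. Vector norms are Euclidean, and $c,C$ denote positive absolute constants that may change from line to line.

**DEFINITION 1.** *Let $k\ge1$. A problem is $(k,\gamma)$-supported if there are $h_j\in\mathcal H$ and functions $f_l=\sum_j\alpha_{lj}h_j$ such that $y_{il}f_l(x_i)\ge\gamma$ for all $i,l$, and*

$$\max_l\sum_j|\alpha_{lj}|\le1,\qquad\sum_j\max_l|\alpha_{lj}|\le k.$$

The first condition is the usual normalization of a margin. The second charges each model once, at its largest weight, so it is a fractional count of the shared models. It holds whenever at most $k$ models are used.

**DEFINITION 2.** *A base learner receives a query $w\in\mathbb R^N$ and returns a model $\hat h\in\mathcal H$. It is $\kappa$-accurate if every call satisfies*

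$$\mathbb E\langle w,\hat h\rangle\ge\kappa\max_{h\in\mathcal H}\langle w,h\rangle,$$

*where the expectation is over the learner's fresh randomness. It is exact if $\kappa=1$.*

A query is a binary problem with labels $\operatorname{sign}(w_i)$ and weights $|w_i|$. For binary models, an exact learner minimizes the weighted error. As another example, fitting the best stump in a random subspace that keeps each feature with probability $\kappa$ is $\kappa$-accurate.

A *black-box algorithm* sees the training set and accesses $\mathcal H$ only through the base learner. It keeps $T$ of the returned models and outputs, for each label, a rule that predicts the label from their $T$ values. The ensemble is *linear* if these rules are signs of affine functions.

## 3. LIMITS OF SINGLE-LABEL TRAINING

A *single-label query* has the form $w_i=v_iy_{il}$ for one label $l$ and weights $v_i\ge0$. This covers the bootstrap samples of MSSBoost and every adaptive reweighting of a label. The following theorem shows that such queries can miss essentially all of the available sharing.

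**THEOREM 1.** *For every integer $s\ge2$ there are $\gamma,\varepsilon>0$ with the following property. For every $m$ there is a problem with $L=m^s$ labels, supported with margin $\gamma$ by $sm+1$ base models, together with an exact base learner, such that every linear ensemble of Hamming loss at most $\varepsilon$ obtained from single-label queries has at least $L/2$ models.*

PROOF: We first construct a threshold function that is not a threshold of its own marginals. Let $\omega$ be uniform on $[0,1]^s$, put $\xi_i=\omega_i^{1/2^i}$, and let $y(\omega)=+1$ exactly when $\sum_i\xi_i\le1$. For a nonempty proper subset $U\subset[s]$, let $\Psi_U$ be the distribution function of $\sum_{i\in U}\xi_i$, and define

$$p_U(\omega)=\Pr(y=+1\mid\omega_i,\ i\notin U)=\Psi_U\Big(1-\sum_{i\notin U}\xi_i\Big).$$

The function $\Psi_U$ is continuous. Since $\xi_i$ has density $2^it^{2^i-1}$, scaling gives $\Psi_U(t)=c_Ut^{d_U}$ on $[0,1]$, where $c_U>0$ and $d_U=\sum_{i\in U}2^i$.

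Define $\Psi_U^q$ and $p_U^q$ in the same way for the uniform distribution on the grid $\Omega_q=\{1/q,2/q,\dots,1\}^s$. As $q\to\infty$, weak convergence to a continuous distribution function gives $\Psi_U^q\to\Psi_U$ uniformly.

We claim that for some $q$, no linear combination $p$ of $1$ and the $p_U^q$ satisfies $yp>0$ throughout $\Omega_q$. Otherwise, normalize the coefficient vectors and pass to a convergent subsequence. The limit is a continuous function $p=\lambda_0+\sum_U\lambda_Up_U$, with $\lambda\ne0$, such that $yp\ge0$ off the surface $\sum_i\xi_i=1$. Hence $p$ vanishes on the part of this surface where all $\xi_i>0$. There it equals

$$\lambda_0+\sum_U\lambda_Uc_U\Big(\sum_{i\in U}\xi_i\Big)^{d_U}.$$

As polynomials in $\xi$ on the hyperplane $\sum_i\xi_i=1$, these terms have distinct degrees. Therefore $\lambda=0$, a contradiction.

Fix such a $q$. By Gordan's theorem of the alternative, there is a probability vector $\mu$ on $\Omega_q$ with

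$$\sum_\omega\mu(\omega)y(\omega)p(\omega)=0\quad\text{for }p=1\text{ and for every }p=p_U^q.\tag{2}$$

The training set consists of all assignments of values in $\{1/q,\dots,1\}$ to variables $\omega_{i,j}$, $i\in[s]$, $j\in[m]$. For $a\in[m]^s$, define the label $y_a=y(\omega_{1,a_1},\dots,\omega_{s,a_s})$. Let $\mathcal H$ consist of the constant $1$, the functions $\xi_{i,j}=\omega_{i,j}^{1/2^i}$, the labels $y_a$, and their negations.

Choose $t_0>1$ so that no grid point has $\sum_i\xi_i\in(1,t_0]$. The functions $(t_0-\sum_i\xi_{i,a_i})/(t_0+s)$ then support the labels with a margin that depends only on $s$. The learner answers every query on label $a$ with $y_a$, which is an exact maximizer.

Suppose that $y_a$ is not in the ensemble, so $F_a$ is an affine combination of other labels. Write an example as $(\omega,\omega')$, where $\omega$ holds the $s$ variables of label $a$, and put

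$$\Delta(\omega')=\sum_\omega\mu(\omega)y(\omega)F_a(\omega,\omega').$$

Averaging another label $y_{a'}$ over $\omega'$ gives either a constant or $2p_U^q-1$, where $U=\{i:a'_i\ne a_i\}$. Thus $\mathbb E\Delta=0$ by (2).

Moreover, $\Delta$ is a sum of functions of at most $s$ independent variables, each uniform on $q$ points. By hypercontractivity, any such function is at most its mean with probability at least some $\delta(s,q)>0$ [13, Chapter 10]. When $\Delta(\omega')\le0$, at least one of the $q^s$ examples $(\omega,\omega')$ is misclassified. So label $a$ has error at least $\delta q^{-s}$. With fewer than $L/2$ models, this applies to more than half of the labels. Taking $\varepsilon=\delta q^{-s}/2$ completes the proof. □

## 4. PROJECTED-LABEL BOOSTING

### 4.1 Model Description

Like MSSBoost, Algorithm 1 selects one model from a candidate pool in each round and shares it among all labels. The difference lies in how the candidates are trained. We project the weighted labels onto their leading singular directions, which removes the part of each label that few other labels have in common. One candidate is trained on a random projected label. The others are trained on Gaussian mixtures of projected labels.

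The weights come from a shifted form of the joint logistic loss,

$$\Phi(F)=\min_{\theta\in\mathbb R}\Big[\theta+\frac1{\varepsilon NL}\sum_{i,l}\ln\big(1+e^{-y_{il}F_l(x_i)-\theta}\big)\Big].$$

At the unique minimizer $\theta$, define

$$W_{il}=\frac{1}{\varepsilon NL\,(1+e^{y_{il}F_l(x_i)+\theta})},\qquad\pi_l=\sum_iW_{il},\qquad A_{il}=\frac{W_{il}y_{il}}{\sqrt{\pi_l}}.\tag{3}$$

Stationarity in $\theta$ gives $\sum_{i,l}W_{il}=1$. The *gain* of a model is $\Gamma(h)=\|A^\top h\|^2$, which is the selection score of [1].

> **Algorithm 1** The projected-label boosting (PLBoost) algorithm.
>
> **Input:** training data, parameters $k,\gamma,\varepsilon$, and a number $n\ge1$ of mixtures per round.
>
> 1. Set $F_l=0$ for every $l$.
> 2. While the Hamming loss exceeds $\varepsilon$:
>    - (a) Compute $W,\pi,A$ from (3). Let $P$ be the orthogonal projection onto the span of the right singular vectors of $A$ with singular value greater than $\gamma/(2\sqrt{kN})$.
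>    - (b) Draw a label $l\sim\pi$ and query $APe_l$, where $e_l$ is the $l$-th unit vector.
>    - (c) Draw independent standard Gaussian vectors $g_1,\dots,g_n\in\mathbb R^L$ and query each $APg_j$.
>    - (d) Among the $n+1$ answers, select the model $h$ of largest gain.
>    - (e) For every $l$, set $F_l\leftarrow F_l+\alpha_lh$, where $\alpha_l=\pi_l^{-1}\sum_iW_{il}y_{il}h(x_i)$.
> 3. Output the classifiers $\operatorname{sign}F_l$.

### 4.2 Gain of the Candidate Pool

The learner need not return any of the supporting models. We show that whatever it returns is useful to the labels jointly. Put

$$r=\min\Big\{L,\frac{k}{\varepsilon\gamma^2}\Big\},\qquad R_n=\min\Big\{r,\ k+\frac{k\min\{r,\ln M\}}{\ln(2n)}\Big\}.$$

Note that $R_n\le CR$ for every $n\ge1$.

**PROPOSITION 1.** *For a $(k,\gamma)$-supported problem and a $\kappa$-accurate learner, the model selected in each round satisfies $\mathbb E\,\Gamma(h)\ge c\kappa^2\gamma^2/R_n$, conditionally on the earlier rounds.*

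PROOF: Since $W_{il}\le1/(\varepsilon NL)$, we have

$$\|A\|_F^2=\sum_{i,l}W_{il}^2/\pi_l\le\frac1{\varepsilon N}.$$

Hence $\operatorname{rank}P\le4r$.

We next show that the projection preserves half of the margin. Take $h_j,\alpha_{lj},f_l$ from Definition 1, and let $\beta_j=(\sqrt{\pi_l}\,\alpha_{lj})_{l\in[L]}$. By Cauchy–Schwarz,

$$\sum_j\|\beta_j\|\le\sum_j\Big(\max_l|\alpha_{lj}|\cdot\sum_l\pi_l|\alpha_{lj}|\Big)^{1/2}\le\sqrt k.\tag{4}$$

The margin condition gives $\sum_j\langle\beta_j,A^\top h_j\rangle=\sum_{i,l}W_{il}y_{il}f_l(x_i)\ge\gamma$. The choice of $P$ gives $\|(I-P)A^\top h_j\|\le\gamma/(2\sqrt k)$. Together with (4), these yield

$$\sum_l\sqrt{\pi_l}\,\langle APe_l,f_l\rangle=\sum_j\langle\beta_j,PA^\top h_j\rangle\ge\frac\gamma2.\tag{5}$$

*The projected label.* Let $\hat h_l$ be the answer to $APe_l$. Each $f_l$ lies in the convex hull of $\mathcal H$, so

$$\kappa\langle APe_l,f_l\rangle\le\mathbb E\langle Pe_l,A^\top\hat h_l\rangle\le\sqrt{P_{ll}\;\mathbb E\,\Gamma(\hat h_l)}.$$

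Substituting into (5) and applying Cauchy–Schwarz, we obtain

$$\frac{\kappa^2\gamma^2}4\le\operatorname{tr}P\cdot\sum_l\pi_l\,\mathbb E\,\Gamma(\hat h_l).$$

Step (b) therefore has expected gain at least $\kappa^2\gamma^2/(16r)$.

*The mixtures.* For $h'\in\mathcal H$, write $z_{h'}=PA^\top h'$, so that $\|z_{h'}\|^2\le\Gamma(h')$. By (4) and (5), some $h^*$ has $\|z_{h^*}\|\ge\gamma/(2\sqrt k)$. Define

$$Z=\max_{j\le n}\ \max_{h':\,z_{h'}\ne0}\frac{\langle g_j,z_{h'}\rangle}{\|z_{h'}\|}.$$

For each $j$, the inner maximum is over at most $M$ standard normal variables and lies between $0$ and $\|Pg_j\|$. A standard normal variable $G$ has $\mathbb Ee^{G^2/4}=\sqrt2$. Hence $\mathbb Ee^{Z^2/4}\le n\min\{\sqrt2M,2^{2r}\}$, and Jensen's inequality gives

$$\mathbb EZ^2\le C\big(\ln(2n)+\min\{r,\ln M\}\big).$$

Consider the index $j$ that maximizes $|\langle g_j,z_{h^*}\rangle|$. Its answer $\hat h$ satisfies $\langle g_j,z_{\hat h}\rangle\le Z\sqrt{\Gamma(h)}$, where $h$ is the selected model. The learner is $\kappa$-accurate and $\pm h^*\in\mathcal H$, so

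$$\sqrt{\mathbb EZ^2\;\mathbb E\,\Gamma(h)}\ge\kappa\,\mathbb E\max_j|\langle g_j,z_{h^*}\rangle|\ge c\kappa\gamma\sqrt{\ln(2n)/k}.$$

Taking the better of the two bounds proves the proposition. □

### 4.3 Analysis of Learning Properties

**THEOREM 2.** *For a $(k,\gamma)$-supported problem and a $\kappa$-accurate learner, PLBoost returns a linear ensemble of Hamming loss at most $\varepsilon$. It keeps $T$ base models and makes $(n+1)T$ calls, where*

$$\mathbb ET\le C\,\frac{R_n\ln(1/\varepsilon)}{\kappa^2\gamma^2}.$$

PROOF: Taking $\theta=\ln(1/\varepsilon)$ shows that $\Phi(0)\le\ln(1/\varepsilon)+1$. While the Hamming loss exceeds $\varepsilon$, the minimizing $\theta$ satisfies $\Phi(F)\ge\theta+\ln(1+e^{-\theta})>0$.

Consider one round. We have $|\alpha_l|\le1$ and $\Gamma(h)=\sum_l\pi_l\alpha_l^2\le1$. The margin of the pair $(i,l)$ changes by $\delta_{il}=\alpha_ly_{il}h(x_i)\in[-1,1]$. For $|\delta|\le1$,

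$$\ln\frac{1+e^{-t-\delta}}{1+e^{-t}}\le\frac{e^{-\delta}-1}{1+e^t}\le\frac{-\delta+\frac34\delta^2}{1+e^t}.$$

Keeping the old $\theta$, we find that the change in $\Phi$ is at most

$$\sum_{i,l}W_{il}\Big(-\delta_{il}+\frac34\delta_{il}^2\Big)\le-\frac{\Gamma(h)}4.$$

The potential is positive before every executed round. Thus the total gain is always at most $4\Phi(0)+1$. By Proposition 1, its expectation is at least $c\kappa^2\gamma^2\,\mathbb ET/R_n$. □

With $n=1$ and fixed $\gamma,\varepsilon,\kappa$, PLBoost trains $O(k)$ models. On the problems of Theorem 1, this is $O(L^{1/s})$ instead of $L/2$.

Taking $\varepsilon=1/(2NL)$ gives zero training error. An exact learner then needs $O(k\gamma^{-2}\ln M\ln(2NL))$ calls in expectation.

**Remark:** In the example of Section 1, take one example per class and codewords $c(l)\in\{\pm1\}^m$, with $m=O(\ln L)$ and pairwise inner products at most $m/4$. If $h_j$ is the $j$-th code bit, the functions $\frac1{2m}\sum_jc_j(l)h_j-\frac14$ show that the problem is $(1,1/8)$-supported once $\mathcal H$ contains the constants. Since $M=O(L)$, PLBoost with $n=L$ and an exact learner reaches zero error with $O(\ln L)$ models in expectation.

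### 4.4 Computational Complexity

Besides the calls to the learner, a round needs a one-dimensional minimization, a singular value decomposition of an $N\times L$ matrix, and $O(n)$ matrix-vector products. Prediction evaluates $T$ base models and $L$ linear functions of their values.

The parameters $k$ and $\gamma$ enter only through $P$. One can avoid knowing them by trying the leading $1,2,4,\dots,L$ singular directions in each round. One of these subspaces contains the range of $P$ and has at most twice its dimension, which is all that Proposition 1 needs. This multiplies the number of calls by $O(\ln(2L))$.

## 5. A LOWER BOUND FOR BLACK-BOX ALGORITHMS

A joint search of $\mathcal H$ achieves gain $\gamma^2/k$ by (4), and so needs only $O(k\gamma^{-2}\ln(1/\varepsilon))$ models, as in [1]. We now show that the increase from $k$ to $R$ is inherent in the use of a binary learner.

**THEOREM 3.** *There are absolute constants $c,C>0$ with the following property. Let $\gamma,\varepsilon\in(0,c]$ and $1\le k\le L$. Put $K=k/(\gamma\varepsilon)$, and let $Q\ge K$ and $M\ge K^C$. For every randomized black-box algorithm that makes at most $Q$ calls, there are a $(k,\gamma)$-supported problem with $L$ labels and $|\mathcal H|\le M$, and an exact base learner, such that with probability at least $9/10$ the output has Hamming loss greater than $\varepsilon$ or uses*

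$$T\ge c\Big(k+\frac R{\ln Q}\Big)\frac{\ln(1/\varepsilon)}{\gamma^2}\tag{6}$$

*base models. The combination rules may be arbitrary.*

We plant a random set of supporting models and add *decoys*, which are noisy differences of nearby potential planted models. On any fixed query, some decoy is very likely to score at least as well as all the planted models. However, each decoy carries little information about the labels.

### 5.1 Labels and Planted Models

Set $g=\lfloor k\rfloor$, $\tau=192\gamma$ and $D_0=\lfloor\min\{L/g,(\ln M)/80\}\rfloor$. Define

$$b=\min\Big\{D_0,\Big\lfloor\frac1{12\varepsilon}\Big\rfloor\Big\},\qquad d=\min\Big\{\Big\lfloor\frac{D_0}b\Big\rfloor,\Big\lfloor\frac1{9\tau^2}\Big\rfloor\Big\},\qquad D=bd.$$

For suitable constants in the theorem, these are positive integers. Either $D\ge D_0/2$, or both minima are attained by their second terms. Therefore

$$cR\le gD\le L,\qquad e^{80D}\le M,\qquad12b\varepsilon\le1,\qquad9d\tau^2\le1.\tag{7}$$

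There are $g$ independent groups, each with $d$ slots. The state $z$ of a group assigns to each slot $j$ an independent uniform pair $(\beta_j,\sigma_j)\in[b]\times\{\pm1\}$. The group has $D$ *core labels*, and label $(j,\beta)$ is positive exactly when $(\beta_j,\sigma_j)=(\beta,+1)$. We obtain $L$ labels by repeating every core label at least $\lfloor L/(gD)\rfloor$ times.

For $u\in[-3,3]^D$, indexed by the pairs $(j,\beta)$, define

$$h_u(z)=\frac18\operatorname{Im}\prod_{j=1}^d\big(1+\mathrm i\,\tau\sigma_ju_{j\beta_j}\big),$$

where $\mathrm i=\sqrt{-1}$. By (7), this product and all its subproducts have modulus at most $\sqrt e<2$, so $|h_u|\le1/4$. The map $u\mapsto h_u$ is odd, and it is affine in each coordinate separately.

Let $m=\lceil\gamma^{-2}\ln(40gD(2b)^d)\rceil$, so that $gm\le K^{O(1)}$. In each group, we *plant* $m$ models $h_{u^1},\dots,h_{u^m}$, with all vectors $u^t$ independent and uniform on $[-1,1]^D$.

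**LEMMA 1.** *With probability at least $19/20$, the planted models and the constant model make the problem $(k,\gamma)$-supported.*

PROOF: For uniform $u$, independence of the coordinates gives

$$\mathbb E_u[u_{j\beta}h_u(z)]=\frac\tau{24}\,\sigma_j\mathbf 1[\beta_j=\beta].$$

Define

$$f_{j\beta}=\frac1{2m}\sum_{t=1}^mu^t_{j\beta}h_{u^t}-2\gamma.$$

Its expectation is $2\gamma$ when the label is positive, and at most $-2\gamma$ otherwise. By Hoeffding's inequality, it deviates by more than $\gamma$ with probability at most $2e^{-32m\gamma^2}$. A union bound over the $gD(2b)^d$ pairs of a core label and a state of its group gives margin $\gamma$ with the stated probability. The two norms in Definition 1 are at most $1/2+2\gamma\le1$ and $g/2+2\gamma\le k$. □

### 5.2 Decoy Models

Set

$$\rho^2=\min\{4D,\ 2\ln(40Qgm)\},\qquad J=\lceil\sqrt D/\rho\rceil.$$

Let $\mathcal V$ be the set of vectors in $J^{-1}\mathbb Z^D\cap[-2,2]^D$ of norm at most $2\rho$. A *type* consists of a group, a vector $u\in\{\pm1\}^D$ and a vector $v\in\mathcal V$. We denote both the type and its function by

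$$a=h_{u+v}-h_u,\qquad|a|\le1/2.$$

Since $2\rho J\le6\sqrt D$, we have

$$|\mathcal V|\le\sum_{x\in\mathbb Z^D}e^{36D-\|x\|^2}\le(2e^{36})^D.$$

Thus there are at most $ge^{38D}\le g\sqrt M$ types.

Let $q=\lceil K^9\rceil$, and divide $[-1,1]$ into equal intervals $I_1,\dots,I_q$. An example consists of a state for every group and a permutation $\psi_a$ of $[q]$ for every type $a$. The training set contains each such example once.

For $\nu\in[q]$, the value of the *decoy* $(a,\nu)$ is the average of $\operatorname{sign}(a(z)-\eta)$ over $\eta\in I_{\psi_a(\nu)}$. On every example, the $q$ decoys of type $a$ have average exactly $a(z)$.

Let $\mathcal H_0$ consist of the decoys, the constant $1$ and their negations. Obtain $\mathcal H$ by adding the planted models and their negations. Then

$$|\mathcal H|\le2(1+gm+gq\sqrt M)\le M$$

when $M\ge K^C$. The training set and $\mathcal H_0$ do not depend on the planted vectors.

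**LEMMA 2.** *Fix a query $w$ and a group. For $u$ uniform on $[-1,1]^D$,*

$$\Pr\Big(|\langle w,h_u\rangle|>\max_{h\in\mathcal H_0}\langle w,h\rangle\Big)\le\frac1{20Qgm}.$$

PROOF: The function $\varphi(u)=\langle w,h_u\rangle$ is odd. So the closed set $S=\{u\in[-1,1]^D:\varphi(u)\le0\}$ has measure at least $1/2$.

The uniform measure on the cube is a 1-Lipschitz image of the standard Gaussian measure. Gaussian isoperimetry [12] therefore gives

$$\Pr(\operatorname{dist}(u,S)>\rho)\le e^{-\rho^2/2}.$$

If $\rho^2=4D$, this probability is zero. In either case it is at most $1/(40Qgm)$.

Suppose that $u=u'+v$ with $u'\in S$ and $\|v\|\le\rho$. Round the coordinates of $u'$ to $\pm1$, and those of $v$ to adjacent multiples of $1/J$, independently and without bias. The resulting $\tilde v$ lies in $\mathcal V$, because rounding moves $v$ by at most $\sqrt D/J\le\rho$. Since $\varphi$ is affine in each coordinate,

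$$\varphi(u)\le\varphi(u'+v)-\varphi(u')=\mathbb E\langle w,h_{\tilde u+\tilde v}-h_{\tilde u}\rangle\le\max_{h\in\mathcal H_0}\langle w,h\rangle.$$

The last step holds because every type is an average of decoys. Applying the same argument to $-w$ completes the proof. □

### 5.3 Information in the Decoys

We first show that a type changes little when one slot changes.

**LEMMA 3.** *Let $a$ be a type and let $z$ be a uniform state of its group. Obtain $z'$ by resampling a uniformly chosen slot. Then*

$$\mathbb E\,(a(z)-a(z'))^2\le\frac{3\tau^2\rho^2}{2D}.$$

PROOF: Let $j$ be the chosen slot. Write $U_t=\sigma_tu_{t\beta_t}$ and $V_t=\sigma_tv_{t\beta_t}$, and use primes for the resampled values. For $\lambda\in[0,1]$, put

$$S_t=U_t+\lambda V_t,\qquad\Pi(\lambda)=\prod_{t\ne j}(1+\mathrm i\tau S_t).$$

Then

$$8\,(a(z)-a(z'))=\tau\operatorname{Re}\big[(V_j-V_j')\Pi(1)+(U_j-U_j')(\Pi(1)-\Pi(0))\big].$$

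Since $|\Pi|\le2$ and $|U_j-U_j'|\le2$, it follows that

$$(a(z)-a(z'))^2\le\frac{\tau^2}8\Big[(V_j-V_j')^2+|\Pi(1)-\Pi(0)|^2\Big].\tag{8}$$

The $V_t$ have mean zero and $\sum_t\mathbb EV_t^2=\|v\|^2/b$. So the first term in brackets has expectation $2\|v\|^2/D$. For the second term, differentiate:

$$\frac{d\Pi}{d\lambda}=\Pi(\lambda)\sum_{t\ne j}\frac{\mathrm i\tau V_t+\tau^2S_tV_t}{1+\tau^2S_t^2}.$$

The imaginary part of the sum has independent terms, each odd in its sign $\sigma_t$. Its second moment is therefore at most $\tau^2\|v\|^2/b$. Since $|S_t|\le3$, the square of the real part is at most $9d\tau^4\sum_tV_t^2\le\tau^2\sum_tV_t^2$. Integrating over $\lambda$ gives

$$\mathbb E|\Pi(1)-\Pi(0)|^2\le8\tau^2\|v\|^2/b\le\|v\|^2/D.$$

Substituting into (8) and using $\|v\|\le2\rho$ proves the lemma. □

**LEMMA 4.** *Every ensemble of $T$ models from $\mathcal H_0$ with Hamming loss at most $\varepsilon$ satisfies (6).*

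PROOF: We may discard constants, signs and repetitions, so the ensemble consists of distinct decoys of types $a_1,\dots,a_T$. We may also assume $T\le K^4$, since otherwise (6) holds. Predict each core label by the best rule among its copies. The average error over the core labels is then at most $2\varepsilon$.

First we replace the decoys by conditionally independent coins. Fix the states $z$ of all groups, and draw $\eta_1,\dots,\eta_T$ independently and uniformly from $[-1,1]$. Conditionally on decoys of the same type receiving distinct intervals, the interval indices have the same law as under the permutations. A collision has probability at most $T(T-1)/(2q)$. The probability that some $\eta_t$ falls in an interval with $a_t(z)$ in its interior is at most $T/q$.

Thus the vector of decoy values is within total variation distance $T^2/q\le\varepsilon$ of $(\operatorname{sign}(a_t(z)-\eta_t))_{t\le T}$. The law $\mathcal P_z$ of the latter is a product of signs with means $a_t(z)$. Under these laws, the average error is at most $3\varepsilon$.

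Choose a core label uniformly. Let $p_+$ and $p_-$ be the probabilities of predicting $+1$ given that the label is positive and negative, respectively. A label is positive with probability $1/(2b)$, so

$$\frac{1-p_+}{2b}+\Big(1-\frac1{2b}\Big)p_-\le3\varepsilon.$$

By (7), $p_+\ge1/2$ and $p_-\le6\varepsilon$. For small $\varepsilon$, the binary relative entropy therefore satisfies

$$\mathrm{KL}(p_+\|p_-)\ge p_+\ln\frac1{p_-}-\ln2\ge\frac14\ln\frac1\varepsilon.\tag{9}$$

Now couple states $z^+$ and $z^-$ that are conditioned on the two values of the chosen label $(j,\beta)$. They agree outside its slot. In that slot, $z^+$ has value $(\beta,+1)$, and $z^-$ is uniform over the other $2b-1$ values. Data processing and joint convexity give

$$\mathrm{KL}(p_+\|p_-)\le\mathbb E\,\mathrm{KL}(\mathcal P_{z^+}\|\mathcal P_{z^-})\le\frac43\sum_{t=1}^T\mathbb E\,(a_t(z^+)-a_t(z^-))^2.$$

The last inequality bounds the relative entropy of signs with means $a,a'$ by their $\chi^2$-divergence $(a-a')^2/(1-a'^2)$, and uses $|a'|\le1/2$.

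A term vanishes unless the chosen label is in the group of $a_t$, which has probability $1/g$. Given the group and the slot, each pair of slot values has probability at most $1/(b(2b-1))\le4/(2b)^2$. This is at most four times its probability in Lemma 3. Consequently

$$\mathrm{KL}(p_+\|p_-)\le\frac{8T\tau^2\rho^2}{gD}.$$

Comparing with (9) gives

$$T\ge\frac{gD\ln(1/\varepsilon)}{32\tau^2\rho^2}.$$

Finally, $gm\le K^{O(1)}$ and $Q\ge K$ imply $D/\rho^2\ge\max\{1/4,\ cD/\ln Q\}$. Since $g\ge k/2$ and $gD\ge cR$, this yields (6). □

### 5.4 Optimality of PLBoost

PROOF OF THEOREM 3: Let the learner return the first maximizer in an order that lists $\mathcal H_0$ first, with the order on $\mathcal H_0$ fixed in advance.

Run the algorithm for at most $Q$ calls with the class $\mathcal H_0$ alone. Its queries are independent of the planted vectors. By Lemma 2 and a union bound, with probability at least $19/20$ no planted model or its negation beats $\mathcal H_0$ on any of these queries. On this event, induction over the calls shows that the run with $\mathcal H$ is identical, so its output uses only $\mathcal H_0$.

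Conditionally on the event of Lemma 1, the two runs coincide with probability at least $18/19$. Hence some fixed choice of planted vectors gives a $(k,\gamma)$-supported problem on which they coincide with probability at least $9/10$. Lemma 4 completes the proof. □

**COROLLARY 1.** *Under the conditions of Theorem 3, suppose also that $Q\ge K^C$. Let $T^*$ be the smallest ensemble size with which some black-box algorithm, making at most $Q$ calls, reaches loss $\varepsilon$ with probability at least $2/3$ on all such problems and for all exact learners. Then*

$$c\Big(k+\frac R{\ln Q}\Big)\le\frac{\gamma^2\,T^*}{\ln(1/\varepsilon)}\le CR.$$

*The lower bound is attained up to a constant factor if $k=O(1)$ or if $R=k\ln M$.*

PROOF: The lower bound is Theorem 3. For the upper bound, run PLBoost with $n=\lfloor\sqrt Q\rfloor$ and stop it after three times the bound of Theorem 2. This takes $O(K^4)$ rounds, hence at most $Q$ calls. It succeeds with probability at least $2/3$ by Markov's inequality. In the two stated cases $k\min\{r,\ln M\}=O(R)$, and so $R_n=O(k+R/\ln Q)$. □

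## 6. RELATED WORK AND DISCUSSIONS

Torralba et al. [19] shared features by searching over subsets of labels. MSSBoost [20] replaced this search with a pool of models trained by any binary learner. The closest guarantees are those of ShareBoost [16] and simultaneous boosting [1], which both search the base class jointly. We take the mixed norm in Definition 1 from the former and the gain criterion from the latter. For a black-box binary learner under Definition 1, we know of no earlier general bound that improves on boosting each label separately.

Training on mixtures of labels is an established idea. Hsu et al. [8] compress sparse label vectors, and Tai and Lin [18] use their principal components. SketchBoost [9] applies low-rank and random sketches to the gradients of multi-output trees. Joly et al. [10] fit one model to a random projection of the residuals and share it across outputs. Step 2(c) is a projected version of their step, and Theorem 2 bounds its cost in terms of the best shared ensemble. The bound linear in $k$ for arbitrarily large base classes comes from step 2(b).

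Factorized AdaBoost.MH [11] also shares one binary model among the classes. Zou and Xu [21] showed that for one-hot labels it converges at the rate of AdaBoost.MH. They assume that the induced binary problems are weakly learnable with a fixed edge, which Definition 1 does not imply. Label selection methods [2, 4] instead reconstruct all labels linearly from a few of them. The proof of Theorem 1 limits these methods as well.

Our proofs use several known ideas. Bounded weights come from smooth and soft-margin boosting [3, 15, 17], and discarding small singular values is familiar from matrix regularity [7]. Noisy weak hypotheses underlie Freund's lower bound [6]. The logarithmic gain from random queries parallels the results of Brieden et al. [5] on approximating the radius of a convex body through an oracle. Okoroafor [14] proves a sample lower bound for multicalibration in a similar oracle model.

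The results have some limits. They concern training loss, although standard bounds for thresholds of $T$ base models apply to each output classifier. Definition 2 asks the learner to be accurate on mixtures, which is more than weak learning of the original labels. The lower bound uses real-valued models and a very large training set. It is also stated for the fractional count $k$. Its supporting ensemble has $gm+1$ models, which is $O(k\ln K)$ for fixed $\gamma$. For the literal number of models, it therefore gives optimality up to logarithms at fixed margin, and it leaves the best dependence on $\gamma$ open.

## 7. CONCLUSION

In this paper, we showed that a binary learner suffices to exploit model sharing. If $k$ base models support the label space, then at fixed margin and loss PLBoost trains only $O(k)$ models, regardless of the number of labels. Linear ensembles trained on single labels admit no polynomial guarantee of this kind. For the fractional count, the effective number of labels is $\min\{L,\ k\ln M,\ k/(\varepsilon\gamma^2)\}$, up to the logarithm of the number of calls. Future work includes removing this logarithmic gap for general $k$ and evaluating PLBoost on large label collections.
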